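# Learning When to Reset: Instance-Optimal Discounted Mean Estimation in Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy evaluation in discounted reinforcement learning amounts to estimating a discounted mean of an unknown Markov chain that can be run forward or reset. We ask how many transitions this takes on a given chain when both the resets and the estimator are chosen as well as possible. Let $H$ be the effective horizon, $S$ the number of states and $\epsilon$ the accuracy. We identify a convex functional $\Gamma$ of the chain such that every algorithm needs order $\Gamma/\epsilon^2+H/\epsilon$ transitions on that chain. We then give one polynomial-time algorithm that knows only $S$ and $H$ and uses $\widetilde O(\Gamma/\epsilon^2+H\sqrt S/\epsilon)$ transitions on every chain. The factor $\sqrt S$ is the price of learning where to reset, and we prove that it is unavoidable. No mixing assumption is made. Fixed horizons, geometric horizons and all truncation schedules can lose a factor $\epsilon^{-1/2}$, whatever the estimator. For continuous state spaces, we show that an optimal stopping problem takes the place of $\Gamma$.

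## 1 INTRODUCTION

Once a policy is fixed, a discounted Markov decision process becomes a Markov chain $(X_t)$ with a reward function $f$. Evaluating the policy means estimating
$$J=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^tf(X_t)\Big].\tag{1}$$
A typical simulator can advance the chain by one step or send it back to the start. The designer must therefore decide when to reset and how to turn the trajectories into a number.

Metelli, Mutti and Restelli (2023) formalized these two decisions and asked how to make them optimally. Their framework allows resets to depend on the entire history. Their lower bound, however, is a worst case over chains with a given spectral gap, and the resets they analyze occur after a fixed or a geometric time. Poiani et al. (2023a,b) optimized the schedule of trajectory lengths, first in advance and then from data. None of these methods looks at the current state before resetting. This leaves open what the best reset policy achieves on a given chain, and whether it can be learned cheaply.

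For independent samples in $[0,1]$ the corresponding question has a classical answer. One algorithm uses order $\mathrm{Var}/\epsilon^2+1/\epsilon$ samples on every distribution, and no algorithm does better on any (Dagum et al., 2000, who state it for relative error). We prove the counterpart for Markov chains with resets.

Earlier work covers parts of the problem. Instance-dependent analyses of policy evaluation take the sampling scheme as given (Pananjady and Wainwright, 2021; Khamaru et al., 2021; Li et al., 2023). Glynn et al. (2020) minimize an asymptotic variance over occupation measures, and our $\Gamma$ is a functional of that kind. Their guarantees are asymptotic, as are those of Russo and Pacchiano (2025). Finite-sample adaptive designs are known for stratified sampling (Carpentier and Munos, 2011) and for tree-structured problems (Mukherjee et al., 2022). The method of Al-Marjani et al. (2023) collects prescribed visit counts, with an overhead at least quadratic in $S$. Here the whole cost of learning the design, the variances and the value function grows only as $\sqrt S$.

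**Original Contributions** With $H=1/(1-\gamma)$, we prove:

- a lower bound of order $(\Gamma/\epsilon^2+H/\epsilon)\log(1/\delta)$ that holds chain by chain, for all reset policies and estimators (Theorem 4.1);
- a polynomial-time algorithm that uses $\widetilde O(\Gamma/\epsilon^2+H\sqrt S/\epsilon)$ transitions on every chain (Theorem 5.1, our main result);
- that the term $H\sqrt S/\epsilon$ is optimal up to logarithms (Theorem 4.2);
- that choosing trajectory lengths in advance can cost $H/\epsilon^{3/2}$ transitions where $\widetilde O(H/\epsilon)$ suffice (Corollary 4.3);
- lower and upper bounds for continuous state spaces (Theorem 6.1).

## 2 PRELIMINARIES

**Notation** The letters $c,C$ denote positive universal constants, and $a\lesssim b$ means $a\le Cb$. The symbol $\widetilde O$ hides powers of $\log(SH/(\epsilon\delta))$. We write $[z]_0^1=\min\{1,\max\{0,z\}\}$ and $|n|=\sum_xn(x)$. Throughout, $\gamma\in[1/2,1)$, $\epsilon\le1/20$ and $\delta\le1/10$.

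**Markov Chains** Except in Section 6, the state space $\mathcal X$ has $S$ elements. A chain is a kernel $P$ together with a function $f:\mathcal X\to[0,1]$. It starts from a fixed state $o$. For a function $u$, we write $P_xu$ and $\mathrm{Var}_x(u)$ for its mean and variance under the row $P_x$. The normalized value function solves $V=(1-\gamma)f+\gamma PV$, so that $V\in[0,1]$ and $J=V(o)$. We put $\sigma^2(x)=\mathrm{Var}_x(V)$.

A random initial state with law $\nu$ is covered by adding a state $o$ with $f(o)=0$ and $P_o=\nu$. This multiplies (1) by $\gamma$.

**Discounted Sampling** Let $\zeta$ be an independent lifetime with $\mathbb P(\zeta>t)=\gamma^t$, and call the trajectory *alive* at times $t<\zeta$. Then $J=\mathbb Ef(X_{\zeta-1})$. Let $G(y,x)$ be the expected number of visits to $x$ while alive, starting from $y$. Put $d=G(o,\cdot)$, so that $|d|=H$.

For a set $K\ni o$, let $\tau_K$ be the exit time from $K$. Let $d_K(x)$ be the expected number of visits to $x$ before $\tau_K\wedge\zeta$, and let $e_K=\mathbb P(\tau_K<\zeta)$.

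## 3 INSTANCE-WISE $\gamma$-DISCOUNTED MEAN ESTIMATION

### 3.1 Algorithms and PAC Requirement

An algorithm knows $\mathcal X$, $o$ and $\gamma$. At each moment it may draw a transition from the current state, reset to $o$, or stop and return $\widehat J$. It sees each state it visits and the value of $f$ there. Its choices may be randomized and may depend on everything it has seen. Its cost $T$ is the number of transitions drawn. This is the model of Metelli et al. (2023), with a data-dependent budget.

**Definition 3.1.** An algorithm is *$(\epsilon,\delta)$-PAC* if, on every chain on $\mathcal X$, it stops almost surely and $\mathbb P(|\widehat J-J|\le\epsilon)\ge1-\delta$.

### 3.2 Flows and the Complexity of a Chain

A state other than $o$ can be sampled only after arriving there. This constrains the sample counts.

**Definition 3.2.** A *flow* is a nonzero vector $n\ge0$ with $n(y)\le\sum_xn(x)P(x,y)$ for all $y\ne o$. With the convention $0/0=0$, let
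$$\Phi(n)=\sum_x\frac{d(x)^2\sigma^2(x)}{n(x)},\qquad\Gamma=\inf_{n\text{ flow}}|n|\,\Phi(n).$$

To first order, $\gamma^2\Phi(n)$ is the variance attainable with $n(x)$ samples from each row. So $\Gamma$ is the least product of cost and variance that resets allow, up to the factor $\gamma^2$. Geometric resets correspond to the flow $d$, which gives $\Gamma\le2H$ (Lemma A.2). The best flow can be far from $d$. It may abandon predictable states at once, or stay in a rare noisy region for much longer than $H$ steps.

## 4 LOWER BOUNDS

**Theorem 4.1 (Instance Lower Bound).** *Take any chain in which some state is unreachable from $o$. On this chain, every $(\epsilon,\delta)$-PAC algorithm satisfies*
$$\mathbb E[T]\ge c\Big(\frac\Gamma{\epsilon^2}+\frac H\epsilon\Big)\log\frac1\delta.$$

*Proof Sketch.* The spare state lets us hide a rare absorbing trap, which gives the second term. For the first, the expected counts of the algorithm form a flow $n$. We tilt each row in the direction of $V$, by an amount proportional to $d(x)/n(x)$. An energy inequality controls the change in $J$ with no remainder that depends on $S$. ∎

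No single algorithm attains this bound on all chains, because it must first find out where the variance is.

**Theorem 4.2 (Price of Learning).** *Let $\kappa\ge1$ and $C\kappa\le S\le c/(\kappa^3\epsilon^2)$. Suppose that an $(\epsilon,1/10)$-PAC algorithm satisfies $\mathbb E[T]\le\kappa\Gamma/\epsilon^2+F$ on every chain with $S$ states. Then*
$$F\ge c\,\frac{H\sqrt S}{\epsilon\sqrt\kappa}.$$

*Proof Sketch.* The start leads to about $S$ branches. A fraction of order $1/\kappa$ of them leak slowly to a good or a bad absorbing state. The optimal flow samples only those, but an algorithm cannot recognize one before it has seen it leak. ∎

Say that an algorithm has *preset lengths* if it fixes the length of each trajectory before starting it. The length may be random and may depend on earlier trajectories. This includes fixed horizons, geometric horizons and the schedules of Poiani et al. (2023a,b).

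**Corollary 4.3 (Preset Lengths).** *For all $\gamma$ and $\epsilon$ there is a six-state chain with $\Gamma\le12\epsilon H$ on which every $(\epsilon,\delta)$-PAC algorithm with preset lengths has $\mathbb E[T]\ge cH\epsilon^{-3/2}$.*

## 5 ANALYSIS OF AN ADAPTIVE ESTIMATION ALGORITHM

Fix a small constant $c_0$, then large constants $C_1$ and $C_0$, in this order. Set
$$L=\lceil C_0\log(SH/\epsilon)\rceil,\qquad m=\lceil4L\sqrt S/\epsilon\rceil,\qquad\ell=mH/S.$$

### 5.1 Experiments and Fresh Samples

The *experiment* $(k,U,\beta)$ runs $k$ trajectories from $o$. Each one draws transitions as long as its current state is in $U$, and is killed with probability $1-\beta$ after each draw.

The *certified count* of $x$ is zero if fewer than $2L$ trajectories drew from $x$. Otherwise it is a quarter of the number of draws from $x$, rounded up.

With high probability, a rerun of the experiment supplies at least the certified count at every state (Lemma A.3). Taking that many first draws from each state gives a *fresh sample*. Its sizes are fixed before it is drawn, and its entries are independent.

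### 5.2 The Algorithm

The basic routine takes a budget $N$ with $mHL\le N\le H/\epsilon^2$. If such an $N$ exists, then $S\le\epsilon^{-2}$, so $m\ge S$ and $\ell\ge2$.

**Attempt($N$).** Abort whenever the cost reaches $C_1L^2N$ or a fresh sample is incomplete.

1. *Pilot.* Run $(m,\mathcal X,\gamma)$. Let $n_0$ be its certified counts and $K=\{n_0>0\}$, which contains $o$. Run $(m,K,\gamma)$ and let $n_1$ be its certified counts.

2. *Critic.* Let $\widehat P$ be the empirical kernel of a fresh sample of sizes $n_0$. Solve $\widehat V=(1-\gamma)f+\gamma\widehat P\widehat V$ on $K$, with $\widehat V=0$ outside $K$.

3. *Weights.* Take another fresh sample of sizes $n_0$. Let $s^2(x)$ be the average of $\frac12(\widehat V(Y)-\widehat V(Y'))^2$ over $\lfloor n_0(x)/2\rfloor$ disjoint pairs of draws from $x$. For $x\in K$ put
$$w(x)=\frac{n_1(x)^2}{m^2}\Big(s^2(x)+\frac L{n_0(x)}\Big),\qquad\widehat\Phi(n)=\sum_{x\in K}\frac{w(x)}{n(x)}.$$

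4. *Design.* Set $n=n_0$ and perform $L$ stages. A stage sets $\Phi_0=\widehat\Phi(n)$, $U=\mathcal X$ and $k=1$. It then repeats the following round while $o\in U$.
   - Run $(k,U,1-1/\ell)$, with certified counts $n'$. Replace $n$ by $\max\{n,n'\}$.
   - Set $r(x)=\dfrac{Nw(x)}{\ell\,\Phi_0\,n(x)^2}$ on $K$, and $r=0$ elsewhere.
   - Let $\widetilde P$ be the empirical kernel of a fresh sample of sizes $n'$. With $L/0=\infty$, define
$$(\mathcal TW)(x)=\mathbf 1_U(x)\Big[2r(x)-\frac5\ell+\frac L{n'(x)}+\widetilde P_xW\Big]_0^1.$$
   - Iterate $\mathcal T$ from $\mathbf 1_U$ until no coordinate moves by more than $1/\ell$. Let $W$ be the last iterate. Set $U=\{W>0\}$ and double $k$.

5. *Estimate.* Abort if $\widehat\Phi(n)>c_0\epsilon^2$. Otherwise rerun all the experiments to get a fresh sample of sizes $n$, with empirical kernel $\overline P$. Put $\widehat\xi=\widehat V-(1-\gamma)f-\gamma\overline P\widehat V$ on $K$. Run $(m,\mathcal X,\gamma)$ once more, and return the average over its $m$ trajectories of
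$$\widehat V(o)-\sum_{t<\tau_K\wedge\zeta}\widehat\xi(X_t)+\mathbf 1\{\tau_K<\zeta\}f(X_{\zeta-1}).\tag{2}$$

**Main loop.** For $N=mHL,\,2mHL,\,4mHL,\dots$ up to $H/\epsilon^2$, make $M=\lceil C_0\log(L/(\epsilon\delta))\rceil$ independent attempts. As soon as at least half of them return a value, output the median of those values. If this never happens, output the mean of $f(X_{\zeta-1})$ over $\lceil\epsilon^{-2}\log(4/\delta)\rceil$ trajectories.

### 5.3 Computational Properties

The iterates of $\mathcal T$ decrease, so a round needs at most $S\ell+1=mH+1$ of them. The critic solves one linear system. The running time is therefore polynomial in $S$, $H$, $1/\epsilon$ and $\log(1/\delta)$. An attempt consists of $O(L^2)$ experiments, and the trajectories within an experiment can run in parallel.

### 5.4 Statistical Properties

**Theorem 5.1 (Upper Bound).** *The algorithm is $(\epsilon,\delta)$-PAC. On every chain with $S$ states,*
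$$\mathbb E[T]\lesssim L^2\log\frac L{\epsilon\delta}\cdot\min\Big\{\frac\Gamma{\epsilon^2}+\frac{L^2H\sqrt S}\epsilon,\ \frac H{\epsilon^2}\Big\}.$$

*Proof Sketch.* The estimator (2) is exactly unbiased. It multiplies unbiased visit counts by independent unbiased Bellman residuals. The critic affects only the variance, and a leave-one-out calculation shows that it adds $\widetilde O(S/m^2)$. This is why $m\approx\sqrt S/\epsilon$ is enough.

In Step 4, $r(x)$ is the marginal reduction in variance from one more sample at $x$. Each round removes the states from which continuing is not worth its cost, even optimistically. The sets $U$ are nested, so expected counts at most double from one round to the next. The data of one round then suffice to bound the cost of the next. When $o$ is removed, we obtain a dual certificate that compares $n$ with every flow. ∎

The form of (2) follows doubly robust estimation (Jiang and Li, 2016; Kallus and Uehara, 2020). The leave-one-out idea is that of Agarwal et al. (2020). The doubling in Step 4 is inspired by parallel solvers for positive linear programs (Luby and Nisan, 1993).

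**Remark 5.2 (About Optimality).** Theorem 5.1 matches Theorem 4.1 up to logarithms whenever $\epsilon\le\Gamma/(H\sqrt S)$, and for all $\epsilon$ when $S$ is bounded. Theorem 4.2, with $\kappa$ polylogarithmic, shows that the remaining term cannot be improved. On the chain of Corollary 4.3 the algorithm uses $\widetilde O(H/\epsilon)$ transitions.

## 6 GENERAL STATE SPACES

The previous algorithm pools all the visits to a state. In a continuous space there may be nothing to pool. Let $\mathcal X$ be a standard Borel space. Call a chain *diffuse* if the states $X_1,X_2,\dots,X_1',X_2',\dots$ of two independent trajectories are almost surely all distinct. This holds whenever the rows of $P$ have no atoms.

Let $R=(1-\gamma)\sum_t\gamma^tf(X_t)$. A *predictor* is a finite stopping time $\tau$ together with a guess $Y\in[0,1]$ that is a function of $X_0,\dots,X_\tau$. For a price $\lambda>0$ per transition, define
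$$\Psi(\lambda)=\inf_{(\tau,Y)}\mathbb E\big[\lambda\tau+(R-Y)^2\big],\qquad\Gamma_\infty=\sup_{\lambda>0}\frac{\Psi(\lambda)^2}\lambda.$$
For a finite class $\mathcal F$ of predictors, define $\Gamma_{\mathcal F}$ in the same way, with the infimum over $\mathcal F$ and the supremum over $\lambda\in[\epsilon/(2H),1]$.

**Theorem 6.1 (General State Spaces).**

*(i) On every diffuse chain, every $(\epsilon,\delta)$-PAC algorithm has $\mathbb E[T]\ge c(\Gamma_\infty/\epsilon^2+H/\epsilon)\log(1/\delta)$.*

*(ii) For each $\mathcal F$ there is an $(\epsilon,\delta)$-PAC algorithm whose expected cost on every chain is at most $\Gamma_{\mathcal F}/\epsilon^2+H\sqrt{\log(2|\mathcal F|)}/\epsilon$, up to a factor polylogarithmic in $H/(\epsilon\delta)$.*

If $\mathcal F$ contains predictors within a constant factor of $\Psi$, then $\Gamma_{\mathcal F}\lesssim\Gamma_\infty$ and the leading terms match. A poor class affects only the cost, not the PAC guarantee.

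The algorithm in (ii) is multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015) with learned stopping times as levels. The proof of (i) shows that the Markov property alone gives no help on a diffuse chain, in the spirit of Robins and Ritov (1997).

## 7 CONCLUSIONS

On a finite chain, the cost of discounted mean estimation with resets is governed by the flow functional $\Gamma$. The optimal design can be learned at an additional cost of order $H\sqrt S/\epsilon$, and in general at no smaller cost. Resetting according to the current state is polynomially more efficient than any rule that fixes lengths in advance.

We have not optimized the logarithmic factors, and the results are purely theoretical. We also do not characterize chains that mix atoms with a diffuse part. A natural next question is whether the $\sqrt S$ overhead persists when the sampler may also choose actions.

## A PROOFS

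### A.1 Proofs of Section 4

Fix a PAC algorithm and a chain on which $\mathbb E[T]<\infty$. Let $n(x)$ be the expected number of draws from $x$, so that $|n|=\mathbb E[T]$. Each draw from $y\ne o$ uses up one arrival at $y$, so $n$ satisfies the flow inequalities. So does $d$. Put $\Lambda=\log(1/(2.4\delta))\ge\frac12\log(1/\delta)$.

**Proposition A.1.** *Suppose that some state $z$ is unreachable. Then $|n|\ge\Lambda H/(40\epsilon)$, and the flow $\bar n=n+|n|d/H$ satisfies $\Phi(\bar n)\lesssim\epsilon^2/\Lambda$.*

*Proof.* Consider another chain $P'$ with $|J'-J|>2\epsilon$ and the same $f$ on the reachable states. The event $|\widehat J-J|\le\epsilon$ has probability at least $1-\delta$ under $P$ and at most $\delta$ under $P'$. The chain rule and data processing, as in Kaufmann et al. (2016), give
$$\sum_xn(x)\,\mathrm{KL}(P_x\|P_x')\ge\Lambda.\tag{3}$$

**First step: A rare trap.** Let $\eta=20\epsilon/H\le1/2$. Make $z$ absorbing and put $P_x'=(1-\eta)P_x+\eta\delta_z$ for $x\ne z$. The choices $f(z)=0$ and $f(z)=1$ give means that differ by
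$$\frac{\gamma\eta}{1-\gamma+\gamma\eta}\ge\frac{10\epsilon}{1+10\epsilon}>6\epsilon.$$
So one of them is more than $2\epsilon$ from $J$. Each divergence in (3) is at most $2\eta$, which proves the first claim.

**Second step: Tilting the rows.** Write $\Phi=\Phi(\bar n)$. If $\Phi\le120\epsilon H/|n|$, the second claim follows from the first. Otherwise put
$$\theta(x)=\frac{15\epsilon\,d(x)}{\Phi\,\bar n(x)}\le\frac18,\qquad P'(x,y)=P(x,y)\big(1+\theta(x)(V(y)-P_xV)\big).$$
Then $a:=\sum d\,\theta\sigma^2=15\epsilon$. The function $u=V'-V$ has $|u|\le1$ and
$$\xi(x):=u(x)-\gamma P_xu=\gamma\theta(x)\big(\sigma^2(x)+\mathrm{Cov}_x(V,u)\big).$$
Use $2|\mathrm{Cov}(V,u)|\le\sigma^2+\mathrm{Var}(u)$ and Lemma A.2 with $K=\mathcal X$. This gives
$$\sum d\,\mathrm{Var}(u)\le\sum d\,\theta\,(3\sigma^2+\mathrm{Var}(u))\le3a+\tfrac18\sum d\,\mathrm{Var}(u).$$
Hence $\sum d\,\theta\,\mathrm{Var}(u)\le3a/7$, and
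$$J'-J=\sum d\,\xi\ge\frac\gamma2\Big(a-\frac{3a}7\Big)\ge\frac a7>2\epsilon.$$
Since $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$, we have $\mathrm{KL}(P_x\|P_x')\le\theta(x)^2\sigma^2(x)$. Now (3) yields $\Lambda\le\sum\bar n\,\theta^2\sigma^2=225\epsilon^2/\Phi$. ∎

**Proof of Theorem 4.1.** We have $\Gamma\le|\bar n|\Phi(\bar n)=2|n|\Phi(\bar n)\lesssim|n|\epsilon^2/\Lambda$. Combine this with the first claim of Proposition A.1. ∎

**Proof of Theorem 4.2.**

**First step: Chain construction.** Let $s=S-3$ and $c_*=10^{-4}$, and put
$$\alpha=\frac{c_*}{640\kappa},\qquad\rho=2\epsilon\sqrt{s/\alpha},\qquad q=\frac\rho H,\qquad N_0=\frac{sH}\rho=\frac{H\sqrt{\alpha s}}{2\epsilon}.$$
The assumed range of $S$ ensures $\alpha s\ge1600$ and $\rho\le\alpha$.

From $o$ the chain moves to one of $s$ branch states, uniformly. On these states and on $o$ we set $f=1/2$. Two further states are absorbing, with $f=1$ and $f=0$.

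Branch $i$ has a type $t_i\in\{-1,0,1\}$. A branch of type $0$ is absorbing. A branch of type $\pm1$ is called noisy. It moves with probability $q$ to the absorbing state with $f=(1\pm1)/2$, and otherwise stays. Then $V(i)=1/2+t_iv$, where
$$v=\frac{\gamma\rho}{2(1+\gamma\rho)}\in[\rho/6,\rho/2].$$
Moreover $J=1/2+\gamma v\bar t$, where $\bar t$ is the average type.

**Second step: Bounding $\Gamma$.** Suppose that at most $2\alpha s$ branches are noisy. Take the flow with $n(o)=sq$, with $n(i)=1$ on noisy branches, and with $n=0$ elsewhere. Its mass is at most $3\alpha s$.

We have $\sigma^2(o)\le\alpha\rho^2/2$. On noisy branches, $\sigma^2(i)\le q$ and $d(i)\le H/s$. All other variances vanish. So $\Phi(n)\le2.5\,\alpha\rho H/s$, and
$$\Gamma/\epsilon^2\le8\alpha^2\rho H/\epsilon^2=32\alpha N_0.$$

**Third step: Two priors.** Let $b=20/\sqrt{\alpha s}\le1/2$. Under the prior $\mathbb P_\pm$ the types are independent. Each is nonzero with probability $\alpha$, and in that case equals $+1$ with probability $(1\pm b)/2$.

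By Chebyshev's inequality, with probability at least $0.98$ there are at most $2\alpha s$ noisy branches and $\pm\bar t\ge10\sqrt{\alpha/s}$. The latter implies $\pm(J-1/2)>\epsilon$.

Suppose that $F\le c_*N_0/20$. On these chains $\mathbb E[T]\le c_*N_0/10$. By Markov's inequality, under each prior the following holds with probability at least $0.78$: the algorithm stops within $c_*N_0$ transitions, and the sign of $\widehat J-1/2$ identifies the prior.

Given the past, the next observation has the same law under both priors, except for the direction of a first exit from a branch. At each step such an exit has probability at most $\alpha q$, because observing only stays cannot raise the posterior probability of being noisy. Its direction contributes divergence at most $3b^2$. The divergence over $c_*N_0$ steps is therefore at most
$$c_*N_0\cdot\alpha q\cdot3b^2=1200c_*=0.12.$$
By Pinsker's inequality the total variation distance is at most $0.25$, whereas identifying the prior requires at least $0.56$. Hence $F>c_*N_0/20$. ∎

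**Proof of Corollary 4.3.** Let $\alpha=\sqrt\epsilon$. From $o$ the chain moves with probability $\alpha$ to a state $x$, and otherwise to an absorbing state. Both have $f=1/2$. From $x$ it moves to each of $x_+$ and $x_-$ with probability $1/(2H)$, where $f(x_+)=1$ and $f(x_-)=0$. From $x_\pm$ it returns to $x$ with probability $1/H$. All remaining mass is on self-loops, and the sixth state is unreachable.

By symmetry $V(x)=1/2$, so $\sigma^2(o)=0$. Also $V(x_\pm)=\frac12\pm\frac1{2(1+\gamma)}$. On the class $\{x,x_+,x_-\}$ we have $\sigma^2\le1/H$ and $d\le\alpha H$. Its stationary law $(\frac12,\frac14,\frac14)$ is a flow, so $\Gamma\le12\alpha^2H$.

With preset lengths, $n(x)\le\alpha|n|$, and hence $\bar n(x)\le2\alpha|n|$. Since $d(x)\ge\alpha H/3$ and $\sigma^2(x)\ge1/(16H)$, we get $\Phi(\bar n)\ge\alpha H/(288|n|)$. Proposition A.1 gives $|n|\ge c\alpha H/\epsilon^2$. ∎

### A.2 Proofs of Section 5

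We prove Theorem 5.1 in six steps. Put $\Delta=SL/m^2\le\epsilon^2/(16L)$.

Represent each rerun by an independent infinite sequence of draws for every state. A fresh sample is then a family of prefixes of predetermined lengths, and is defined even if the rerun does not reveal all of it. We analyze the attempt with these ideal samples. The real attempt either aborts or returns the same value.

A round with $k$ trajectories costs at least $k$, and the cost cap is below $2^{L-1}$. So each stage has at most $L$ rounds. Below we use $O(SL^2)$ events that each fail with conditional probability at most $Ce^{-cL}$, including those of Lemma A.3 for every run. For large $C_0$ they all hold with probability at least $0.99$, and we call them the *typical events*. On them,
$$e_K\le\frac{4SL}m,\qquad n_0(x)\ge\frac{m\,d(x)}8\ge G(x,x)\quad(x\in K).\tag{4}$$
For the last inequality, write $d(x)=p(x)G(x,x)$ with $p$ as in Lemma A.3, and use $mp(x)\ge L\ge8$.

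**First step: The critic.** On $K$ put $\xi=\widehat V-(1-\gamma)f-\gamma P\widehat V$. For an independent trajectory let $\Xi=\sum_{t<\tau_K\wedge\zeta}\xi(X_t)$. Define
$$\mathcal E=\sum_{x\in K}d_K(x)\mathrm{Var}_x(\widehat V-V)+\mathbb E[\Xi^2\mid\widehat V].$$
Lemma A.2, applied to $u=\widehat V-V$, bounds the first term by $4\sum d_K(\widehat V-V)\xi+2e_K$.

Let $V_K$ solve $V_K=(1-\gamma)f+\gamma PV_K$ on $K$ and vanish elsewhere. The mean of $\Xi$ for a trajectory started at $x$ is $\widehat V(x)-V_K(x)$. Expanding the square therefore bounds the second term by $2\sum d_K(\widehat V-V_K)\xi$.

Given the pilot, Lemma A.4 and (4) yield $\mathbb E\mathcal E\lesssim\sum_Kd_K/n_0+e_K\lesssim SL/m$. By Markov's inequality, with probability at least $0.99$,
$$\mathcal E/m\lesssim\Delta.\tag{5}$$
We assume (5) from now on.

**Second step: The weights.** By the multiplicative Chernoff bound, the following inequalities are typical for $x\in K$:
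$$\mathrm{Var}_x(\widehat V)\lesssim s^2(x)+\frac L{n_0(x)}\lesssim\mathrm{Var}_x(\widehat V)+\frac L{n_0(x)}.$$
We also have
$$\mathrm{Var}_x(\widehat V)\le2\sigma^2(x)+2\mathrm{Var}_x(\widehat V-V).\tag{6}$$

Let $n$ be any vector with $n\ge md/8$ on $K$. Since $n_1\le md_K$, (4)–(6) give, for every $A\subseteq K$,
$$\sum_{x\in A}\frac{w(x)}{n(x)}\lesssim\sum_{x\in A}\frac{d(x)^2\sigma^2(x)}{n(x)}+\Delta.\tag{7}$$
In the other direction,
$$\sum_{x\in K}\frac{d_K(x)^2\mathrm{Var}_x(\widehat V)}{n(x)}\lesssim\widehat\Phi(n)+\Delta.\tag{8}$$
To see (8), note that $n_1(x)>0$ implies $d_K(x)\le8n_1(x)/m$, which handles those states. If $n_1(x)=0$, Lemma A.3(a) and Lemma A.2 give
$$d_K(x)\sigma^2(x)\le\frac{4L}mG(x,x)\sigma^2(x)\le\frac{8L}m.$$
By $d_K/n\le8/m$, (5) and (6), these states contribute $O(\Delta)$ in total.

**Third step: The estimator.** Condition on everything before Step 5 of the attempt. If $\widehat\xi$ is replaced by $\xi$, expression (2) has mean
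$$V_K(o)+\mathbb E[f(X_{\zeta-1});\tau_K<\zeta]=J$$
and variance at most $2\mathcal E+2e_K$. Its average over $m$ trajectories has variance $O(\Delta)$.

The remaining error is $\sum_xD(x)(\xi(x)-\widehat\xi(x))$, where $D(x)$ is the average number of visits to $x$ before $\tau_K\wedge\zeta$. The differences $\xi(x)-\widehat\xi(x)$ are centered, independent of each other, and independent of $D$. Their variances are at most $\mathrm{Var}_x(\widehat V)/n(x)$. A visit count is either zero or geometric, so
$$\mathbb ED(x)^2\le d_K(x)^2+\frac2m\,d_K(x)G(x,x).$$

The first term is handled by (8). For the second we use (6), $G(x,x)\sigma^2(x)\le2$ and (4):
$$\frac2m\sum_K\frac{d_K(x)G(x,x)\mathrm{Var}_x(\widehat V)}{n(x)}\le\frac8m\sum_K\frac{d_K(x)}{n(x)}+\frac{4\mathcal E}m\lesssim\Delta.$$
Thus the mean squared error is $O(\widehat\Phi(n)+\Delta)$. When $\widehat\Phi(n)\le c_0\epsilon^2$, it is at most $\epsilon^2/100$ for small $c_0$ and large $C_0$. Consequently, for every $N$, an attempt returns a value more than $\epsilon$ from $J$ with probability at most $0.1$.

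**Fourth step: The cost of a round.** Let $\psi(z)=(z+z^2)/2$. On $[0,1]$ we have $\psi'\in[\frac12,\frac32]$, and for $u:\mathcal X\to[0,1]$,
$$P_x\psi(u)=\psi(P_xu)+\tfrac12\mathrm{Var}_x(u).\tag{9}$$
Since $e^z\le1+z+z^2$ for $z\le1$, each fixed such $u$ and each $\theta\in(0,1]$ satisfy
$$\mathbb E\exp\Big(\theta n'(x)\big[\pm(\widetilde P_x-P_x)u-\theta\,\mathrm{Var}_x(u)\big]\Big)\le1.\tag{10}$$

Fix a round. For $n'(x)>0$ put
$$\mathrm{err}_x(u)=\big((\widetilde P_x-P_x)u-\tfrac13\mathrm{Var}_x(u)\big)_+.$$
By (10) and independence of the rows, $\mathbb E\exp\big(\frac13\sum_xn'(x)\mathrm{err}_x(u)\big)\le2^S$. Take a union bound over a grid of $[0,1]^S$ with spacing $e^{-L}$. The function $\mathrm{err}_x$ is $3$-Lipschitz and $|n'|\le e^L$, so the following event is typical:
$$\sum_xn'(x)\,\mathrm{err}_x(u)\lesssim SL\quad\text{for all }u\in[0,1]^S.\tag{11}$$

Split the next set $\{W>0\}\subseteq U$ into the part $U_1$ where $n'>0$ and the part $U_0$ where $n'=0$. For $x\in U_1$, the stopping rule of the iteration gives
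$$W(x)\le2r(x)-\frac4\ell+\frac L{n'(x)}+\widetilde P_xW.$$
Put $h(x)=2r(x)+L/n'(x)+\mathrm{err}_x(W)$. Then $W(x)-P_xW\le h(x)+\frac13\mathrm{Var}_x(W)-4/\ell$. The mean value theorem and (9) give $\psi(W(x))\le P_x\psi(W)+\frac32h(x)-2/\ell$. Since $\psi\le1$,
$$\frac1\ell\le\Big(1-\frac1\ell\Big)P_x\psi(W)-\psi(W(x))+\frac32h(x).\tag{12}$$

Sum (12) along a trajectory of the next experiment until it is killed or leaves $U_1$. Let $p_0$ be the probability that it enters $U_0$ alive. Since $W=0$ outside $U_0\cup U_1$, the terms in $\psi$ telescope in expectation to at most $p_0$. After entering $U_0$, the trajectory lasts at most $\ell$ further steps on average.

Let $p$ and $g$ refer to the current experiment, as in Lemma A.3. They dominate those of the next experiment, because the sets are nested. Hence $kp_0\le4SL$, and $kg\le8n'$ on $U_1$. The next experiment has $2k$ trajectories, so its expected cost is at most
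$$2k\ell\Big(2p_0+\frac32\sum_{U_1}g\,h\Big)\lesssim\ell\Big(SL+\sum_{U_1}n'h\Big)\lesssim\ell SL+N\lesssim N.$$
Here we used (11), the identity $\ell SL=mHL$, and the bound
$$\sum_x n'(x)r(x)\le\frac{N\widehat\Phi(n)}{\ell\Phi_0}\le\frac N\ell.$$

The pilots and the first round of each stage also have expected cost at most $N$. Every experiment is run a bounded number of times. By Markov's inequality, for large $C_1$ the cap is reached on the typical events with probability at most $0.01$.

**Fifth step: Progress in a stage.** For the rewards $r$ of a round, let $\varphi$ be the least solution of
$$\varphi(x)=\big[r(x)-10/\ell+P_x\varphi\big]_0^1.$$
It is obtained by iterating from zero, and it is determined before $\widetilde P$ is drawn. Within a stage $r$ decreases from round to round, and so does $\varphi$.

We claim that $\psi(\varphi)\le W$ in every round. By induction over the rounds, $\varphi$ vanishes outside $U$. Apply (10) to $u=\psi(\varphi)$ with $\theta=2/9$, noting that $\mathrm{Var}_x(u)\le\frac94\mathrm{Var}_x(\varphi)$. Together with (9), this shows that the following inequality is typical:
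$$\widetilde P_x\psi(\varphi)+L/n'(x)\ge\psi(P_x\varphi).$$
If $\varphi(x)>0$, then $\varphi(x)-P_x\varphi\le r(x)-10/\ell$. So $\psi(\varphi(x))\le\psi(P_x\varphi)+2r(x)-5/\ell$. Thus $\psi(\varphi)\le\mathcal T\psi(\varphi)$ and $\psi(\varphi)\le\mathbf 1_U$. The claim follows because $\mathcal T$ is monotone.

Now consider the last round of the stage. There $W(o)=0$, and therefore $\varphi(o)=0$. Let $A=\{\varphi=1\}$. The equation for $\varphi$ gives, at every state,
$$r(x)\mathbf 1\{x\notin A\}-10/\ell\le\varphi(x)-P_x\varph\mkern-1mu.$$
That is,
$$r\,\mathbf 1_{A^c}-10/\ell\le\varphi-P\varphi.\tag{13}$$

*States in $A$.* By (13), $\varphi-\gamma P\varphi\ge-10/\ell$. Summing against $d_{A^c}$ gives $e_{A^c}\le10H/\ell=10S/m$. The strong Markov property and Lemma A.2 give $\sum_Ad\sigma^2\le2e_{A^c}$. By (7) and $n\ge md/8$, we obtain $\sum_{A\cap K}w/n\lesssim\Delta$.

*States outside $A$.* Take a flow of mass $N$ with $\Phi\le\Gamma/N+\Delta$, and add $md$ to it. The result is a flow $n^*$ with $|n^*|\le2N$. By (7), $\widehat\Phi(n^*)\lesssim\Gamma/N+\Delta$.

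Since $\varphi\ge0$ and $\varphi(o)=0$, the flow inequalities imply $\sum_xn^*(x)(\varphi(x)-P_x\varphi)\le0$. Summing (13) against $n^*$ therefore gives
$$\sum_{K\setminus A}n^*w/n^2\le20\Phi_0.$$
By the Cauchy–Schwarz inequality,
$$\sum_{K\setminus A}\frac wn\le\sqrt{20\Phi_0\widehat\Phi(n^*)}\le\frac{\Phi_0}2+10\widehat\Phi(n^*).$$

So each stage ends with $\widehat\Phi(n)\le\Phi_0/2+C(\Gamma/N+\Delta)$. Initially $\widehat\Phi(n_0)\lesssim1$, by (7) and Lemma A.2. After $L$ stages, $\widehat\Phi(n)\lesssim\Gamma/N+\Delta+2^{-L}$. For large $C_0$, this is at most $c_0\epsilon^2$ once $N\ge C\Gamma/\epsilon^2$. For such $N$, an attempt returns a value with probability at least $0.9$.

**Sixth step: The main loop.** There are at most $L$ values of $N$. By Hoeffding's inequality, outside an event of probability $\epsilon^2\delta/2$, both of the following hold for each of them:

- fewer than $M/4$ attempts return an inaccurate value;
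- if $N\ge C\Gamma/\epsilon^2$, at least $M/2$ attempts return a value.

Any median that is output is then accurate. The fallback estimator fails with probability at most $\delta/2$, so the algorithm is PAC.

Outside the exceptional event, the budgets used sum to $O(mHL+\Gamma/\epsilon^2)$. Moreover, the fallback is reached only if $H/\epsilon^2\lesssim mHL+\Gamma/\epsilon^2$. In all cases the attempts cost $O(ML^2H/\epsilon^2)$, and the fallback has expected cost $O(H\epsilon^{-2}\log(1/\delta))$. The exceptional event thus adds only $O(ML^2H)$ to $\mathbb E[T]$. Since $mHL\lesssim L^2H\sqrt S/\epsilon$, the theorem follows. ∎

### A.3 Proofs of Section 6

**Proof of Theorem 6.1(i).** Consider the chain of histories $(X_0,\dots,X_t)$. On histories of length $t$, the measure $d$ has density $\gamma^t$ with respect to their law. The algorithm's expected counts have a density $q_t$. The flow inequalities say that $q_{t+1}\le q_t$ almost surely along a trajectory.

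The proofs of Proposition A.1 and Lemma A.2 apply with sums replaced by integrals. Any fixed $z\ne o$ is almost surely never visited, and the trap alternative is a Markov chain on $\mathcal X$. The tilted alternative is a law $Q$ on trajectories that need not be Markov on $\mathcal X$. We must therefore justify (3) for $Q$.

On each finite horizon $Q$ is absolutely continuous with respect to the original law. So $k$ independent $Q$-trajectories almost surely have distinct states after time zero. They define a Markov chain on $\mathcal X$ that picks one of them uniformly and follows it.

As $k\to\infty$, the mean of this random chain tends in probability to that of $Q$. Averaged over the chain, its first $i$ trajectories are within $i^2/k$ of $Q^{\otimes i}$ in total variation. Apply the PAC property and let $k\to\infty$, then $i\to\infty$. Under $Q$, the algorithm stops with $|\widehat J-J|\le\epsilon$ with probability at most $\delta$. This is all that (3) requires.

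Put $\bar q_t=q_t+|n|\gamma^t/H$. We conclude that $|n|\ge\Lambda H/(40\epsilon)$ and
$$\mathbb E\sum_t\bar q_t=2|n|,\qquad\Phi:=\mathbb E\sum_t\frac{\gamma^{2t}\sigma^2(X_t)}{\bar q_t}\lesssim\frac{\epsilon^2}\Lambda.$$

For $a>0$ let $\tau=\min\{t:\bar q_t\le a\}$ and $Y=\mathbb E[R\mid X_0,\dots,X_\tau]$. Then $\mathbb E\tau\le2|n|/a$. By orthogonality of martingale increments and monotonicity of $\bar q$,
$$\mathbb E(R-Y)^2=\mathbb E\sum_{t\ge\tau}\gamma^{2t+2}\sigma^2(X_t)\le a\Phi.$$
Optimizing over $a$ gives $\Psi(\lambda)^2\le8\lambda|n|\Phi$. Hence $\Gamma_\infty\lesssim|n|\epsilon^2/\Lambda$. ∎

**Proof of Theorem 6.1(ii).** Let $\bar T=\lceil H\log(2H/\epsilon^2)\rceil$, and let $\bar R$ be the return truncated at $\bar T$. Then $0\le R-\bar R\le\epsilon^2/(2H)$. Modify each predictor so that, if it has not stopped by time $\bar T$, it stops there and guesses $\bar R$. Add the predictor with $\tau=0$ and $Y=1/2$. Put
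$$I=\lceil\log_2(H/\epsilon)\rceil,\quad B=\log(2|\mathcal F|),\quad m=\lceil\sqrt B/\epsilon\rceil,\quad\Gamma'=\Gamma_{\mathcal F}+\epsilon^2.$$

Draw $m$ pilot trajectories of length $\bar T$. For $0\le j\le I$, let $(\tau_j,Y_j)$ minimize the empirical mean of $2^{-j}\tau+(\bar R-Y)^2$. Then $\tau_0=0$, so $Y_0$ is a known constant. Set $(\tau_{I+1},Y_{I+1})=(\bar T,\bar R)$. Let $\hat t_j$ and $\hat v_j$ be the empirical means of $\tau_j$ and $(\bar R-Y_j)^2$.

With probability at least $0.98$, all of the following hold:
$$\mathbb E(\bar R-Y_j)^2\le v_j:=2\hat v_j+\frac{CB}m,\qquad\mathbb E\tau_j\le2\hat t_j+\frac{C\bar TB}m,$$
$$2^{-j}\hat t_j+\hat v_j\lesssim I\sqrt{2^{-j}\Gamma'}\quad(j\le I).$$
The first two follow from the multiplicative Chernoff bound and a union bound over the class. The third follows from Markov's inequality, applied to the best predictor at each price.

Estimate $\mathbb E\bar R=Y_0+\sum_{j=1}^{I+1}\mathbb E[Y_j-Y_{j-1}]$ term by term. For term $j$, use $\lceil CI(v_j+v_{j-1})/\epsilon^2\rceil$ new trajectories stopped at $\max\{\tau_j,\tau_{j-1}\}$. The total variance is at most $\epsilon^2/400$, so the result is inaccurate with probability at most $0.1$.

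For $i,j\le I$ with $|i-j|\le1$, the displayed bounds, $\hat v_i\le1$ and $\tau_j\le\bar T$ give
$$v_i\,\mathbb E\tau_j\lesssim I^2\Gamma'+\bar TB/m.$$
For the last term, $(v_I+v_{I+1})\bar T\lesssim I(\Gamma'+\bar T^2\epsilon/H)+\bar TB/m$. Including the pilot, the expected cost is thus $\Gamma_{\mathcal F}/\epsilon^2+H\sqrt B/\epsilon$, up to logarithmic factors.

Finally, cap the cost at $N=1,2,4,\dots$ and amplify as in the sixth step of Appendix A.2. ∎

### A.4 Technical Lemmas

**Lemma A.2 (Energy Inequality).** *Let $K\ni o$, $u:\mathcal X\to[-1,1]$ and $\xi=u-\gamma Pu$. Then*
$$u(o)^2+\gamma\sum_{x\in K}d_K(x)\mathrm{Var}_x(u)\le2\sum_{x\in K}d_K(x)u(x)\xi(x)+e_K.$$
*In particular, $\sum_xG(y,x)\sigma^2(x)\le2$ for every $y$.*

The last statement is a form of the total variance bound of Azar et al. (2013).

*Proof.* Telescoping $u^2$ along a trajectory gives $\sum_Kd_K(\gamma Pu^2-u^2)\le e_K-u(o)^2$. Moreover,
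$$\gamma Pu^2\ge\gamma\mathrm{Var}(u)+(u-\xi)^2\ge\gamma\mathrm{Var}(u)+u^2-2u\xi.$$
This proves the first claim. For the second, start at $y$ and take $K=\mathcal X$ and $u=V$. Then $\xi=(1-\gamma)f$, and $\gamma\sum_xG(y,x)\sigma^2(x)\le2V(y)-V(y)^2\le1$. ∎

**Lemma A.3 (Certified Counts).** *In an experiment $(k,U,\beta)$, let $p(x)$ be the probability that a trajectory draws from $x$, and let $g(x)$ be its expected number of such draws. Let $n'$ be the certified counts. With probability at least $1-CSe^{-cL}$, the following hold for all $x$:*

*(a) if $n'(x)=0$, then $kp(x)<4L$;*

*(b) if $n'(x)>0$, then $kp(x)\ge L$ and $kg(x)/8\le n'(x)\le kg(x)$;*

*(c) a given rerun makes at least $n'(x)$ draws from $x$.*

*Proof.* The number of trajectories that draw from $x$ is binomial. Chernoff's bound gives (a) and the first part of (b).

The number $Z$ of draws from $x$ in one trajectory is zero with probability $1-p$. Otherwise it is geometric with mean $g/p$. Hence $\mathbb EZ^j\le j!\,p\,(g/p)^j$. By Bernstein's inequality, the total count lies in $[kg/2,2kg]$ except with probability $2e^{-ckp}$.

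Apply this to both runs at the states with $kp\ge L$. Where $n'>0$ we get $kg/8\le n'\le\lceil kg/2\rceil\le kg$, and the rerun makes at least $\lceil kg/2\rceil$ draws. ∎

**Lemma A.4 (Leave-One-Out).** *Fix $K$ and positive sample sizes $n_0$ on $K$. Let $\widehat V$ be the critic of Step 2 and $\xi=\widehat V-(1-\gamma)f-\gamma P\widehat V$. For every $x\in K$ and every fixed $v\in[0,1]$,*
$$\mathbb E\big[(\widehat V(x)-v)\,\xi(x)\big]\le6/n_0(x).$$

*Proof.* Condition on the samples from all other rows, and write $n=n_0(x)$. In the empirical chain started at $y$, let $a(y)$ be the normalized reward collected before hitting $x$ or leaving $K$. Let $1-b(y)$ be the probability of hitting $x$ alive before leaving $K$. Neither function depends on row $x$, and
$$0\le a\le b\le1,\qquad\widehat V=a+(1-b)\widehat V(x).$$

For the samples $Y_1,\dots,Y_n$ from $P_x$, put
$$A_i=(1-\gamma)f(x)+\gamma a(Y_i),\qquad B_i=1-\gamma+\gamma b(Y_i).$$
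Then $0\le A_i\le B_i\le1$, and $\widehat V(x)=\bar A/\bar B$ is the ratio of their sample means. Let $\mu=\mathbb EB_1$, $\theta=\mathbb EA_1/\mu$ and $e=\widehat V(x)-\theta$. Then $|e|\le1$ and $\xi(x)=\mu e$.

What remains is the usual estimate for a self-normalized mean (see Agapiou et al., 2017). We have
$$\mu e=(\bar A-\theta\bar B)-(\bar B-\mu)e.$$
Both bracketed quantities are centered. Since $|A_i-\theta B_i|\le B_i\le1$, each has variance at most $\mu/n$. Hence $\mu\,\mathbb Ee^2\le4/n$.

Taking expectations in the same identity gives $\mu|\mathbb Ee|\le\sqrt{\mu/n}\sqrt{\mathbb Ee^2}\le2/n$. Therefore
$$\mathbb E\big[(\widehat V(x)-v)\xi(x)\big]=\mu\,\mathbb Ee^2+(\theta-v)\,\mu\,\mathbb Ee\le6/n.\qquad∎$$
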